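# When Does History Pin Down a Counterfactual? Matroids and Circuits in Combinatorial Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The separable representative agent model predicts a selection probability in an unseen combinatorial environment by its range over all models that fit past data. We ask for which combinatorial structures this interval is computable and informative. On matroids, we compute it in polynomial time and show that its expected width after $K$ observations is at most $2n/(K+1)$, for every model and every distribution of environments. Among downward-closed or fixed-size constraints whose elements come in several variants, matroids are the only structures with either property. For all others, it is NP-hard to tell a narrow interval from $[0,1]$, and the width can decay as slowly as $K^{-1/2}$. For every equality-constrained binary polytope, we also determine the amount of history required. With $N$ variants per element and any sufficiently small positive fitting tolerance, width $\varepsilon$ takes $\Theta((N/\varepsilon)^{\sigma-1})$ observations, where $\sigma$ is the length of the longest circuit through the predicted element.

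## 1 Introduction

A planner who has recorded traffic under many road closures would like to know the flow on a given link under a closure that has not yet occurred. Similar questions arise for matching rates when pairs become unavailable, and for inclusion probabilities when a catalog changes.

Ruan, Murthy and Natarajan (2025) address these questions with the separable representative agent model (s-RAM). In this model, the aggregate selection maximizes an unknown separable concave utility over the available face of a $0$–$1$ polytope. They report the smallest and largest predictions among all s-RAMs that fit the history, and compute both by integer programming. The resulting interval needs no parametric assumption. In their experiments it narrows as data accumulate.

Their formulation is the same for every polytope. Is its performance the same? We ask which combinatorial structures allow the interval to be computed efficiently, and how many past environments each structure needs before the interval is narrow. To separate structure from size, we fix the constraint and let each element come in $N$ variants, such as parallel services on a link or brands of a product. Table 1 summarizes the answers.

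**Table 1.** The interval for one selection probability. The last two rates assume a small positive fitting tolerance. All other entries assume an exact fit.

| Selection problem | Computation | Observations for width $\varepsilon$ |
|---|---|---|
| Matroid constraint | polynomial | $O(N/\varepsilon)$ |
| Any other downward-closed or fixed-size constraint | NP-hard to approximate | $\Omega(N^2)$ and $\Omega(\varepsilon^{-2})$ |
| Paths in the complete acyclic graph on $v\ge3$ nodes | NP-hard to approximate | $\Theta((N/\varepsilon)^{v-1})$ |
| $v\times v$ assignment, $v\ge2$ | NP-hard to approximate | $\Theta((N/\varepsilon)^{2v-1})$ |

Our contributions are the following.

1. **Guarantees on matroids.** We give explicit formulas for both endpoints and a distribution-free $O(n/K)$ bound on the expected width. No curvature bound on the utility is needed.

2. **A characterization.** A single edge of the polytope that changes three or more coordinates makes the interval NP-hard to approximate and rules out the $1/K$ rate. Each guarantee therefore characterizes matroids among downward-closed or fixed-size constraints.

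3. **The exact rate.** For equality-constrained polytopes, we prove matching upper and lower bounds on the number of observations. The exponent is one less than the length of the longest circuit through the predicted element.

4. **Lower bounds with ideal data.** Slow convergence persists when the fit is exact and every available element has positive probability. For paths and assignments, exponentially many such observations can leave an interval of width $1/2$.

Section 2 sets up the problem and reviews earlier work. Section 3 treats computation, and Sections 4 and 5 treat the amount of data. Section 6 specializes the results to the main applications. Proofs of the theorems are in the appendix.

## 2 Model Description and Related Literature

### 2.1 Problem Description

Let $\mathcal X\subseteq\{0,1\}^n$ and $P=\operatorname{conv}(\mathcal X)$. An *environment* is a set $I$ of available coordinates for which $P_I=\{x\in P: x_j=0\ \forall j\notin I\}$ is nonempty. A dataset $\mathcal D$ consists of pairs $(I_k,p^k)$ with $p^k\in P_{I_k}$. We wish to predict one *target* coordinate $\tau$ in a new environment.

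Giving each element $N$ variants produces the polytope
$$P^N=\{x\in\mathbb R_+^{n\times N}:\bar x\in P\},\qquad \bar x_j=\sum_a x_{ja}.$$
Its vertices pick a member of $\mathcal X$ and one variant of each chosen element. Environments of $P^N$ are sets of variants, and the target is a variant $\tau=(i,1)$ of a fixed element $i$.

The *length* of an edge of $P$ is the number of coordinates in which its endpoints differ. A *circuit* of a matrix is a nonzero kernel vector with inclusion-minimal support, and its length is the size of that support. An edge or circuit passes *through* $i$ if it changes coordinate $i$. The symbols $c$ and $C$ denote positive constants that depend only on $P$.

### 2.2 The s-RAM Model and Its Prediction Interval

An s-RAM maximizes $\sum_j(\nu_jx_j-c_j(x_j))$ over $P_I$, where each $c_j:[0,1]\to\mathbb R$ is strictly convex and continuously differentiable. We work with the marginal costs $g_j=c_j'-\nu_j$. A *model* is thus a tuple $g$ of continuous, strictly increasing functions. Its *outcome* $x^g(I)$ is the unique $x\in P_I$ such that
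$$\langle g(x),d\rangle=\sum_j g_j(x_j)d_j\ge0\quad\text{for every direction }d\text{ feasible at }x.\tag{1}$$
Here $d$ is *feasible* at $x$ if $x+\alpha d\in P_I$ for small $\alpha>0$.

Data are always generated by some true model. A model $h$ *fits within* $\eta\ge0$ if $\|x^h(I_k)-p^k\|_\infty\le\eta$ for all $k$. The *prediction interval* is the smallest closed interval that contains $x^h_\tau(I)$ for every such $h$. We write $w_\eta(I\mid\mathcal D)$ for its width, and take $\eta=0$ unless stated otherwise.

Let $K_\eta(N,\varepsilon)$ be the least $K$ such that $\mathbb E\,w_\eta(I_0\mid\mathcal D)\le\varepsilon$ for every true model on $P^N$ and every distribution of environments. Here $I_0,\dots,I_K$ are independent draws, and $\mathcal D$ records the outcomes in $I_1,\dots,I_K$.

### 2.3 Related Literature

**2.3.1 Nonparametric prediction in choice models.** Bounding counterfactuals over all rationalizing models goes back to Varian (1982). Farias et al. (2013) develop this approach for random utility. The s-RAM is the marginal distribution model of Natarajan et al. (2009), and it extends the additive perturbed utility of Fudenberg et al. (2015). The closest works are Ruan et al. (2022) on the simplex and Ruan et al. (2025) on general polytopes. Both predict by integer programming, and the former proves that *fitting* inconsistent data is NP-hard. Our hardness result concerns *prediction* from consistent data, and our rates quantify the narrowing that both papers report.

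**2.3.2 Learning from optimal decisions.** Zadimoghaddam and Roth (2012) learn separable concave utilities under one budget constraint through pairwise comparisons of marginal utilities. Oki and Sakaue (2026) use the order revealed by exchanges to learn linear objectives on M-convex sets. Fatemi et al. (2026) prove tight generalization bounds for finitely parametrized inverse optimization. These works evaluate one selected predictor, whereas we study the range of all consistent predictors. That requirement resembles reliable learning (Rivest and Sloan, 1988), and our lower bounds construct analogues of the star sets of Hanneke and Yang (2015).

**2.3.3 Matroids and circuits.** We use the polymatroid theory of Edmonds (1970) and the conformal circuit decomposition of Rockafellar (1969). Lemmas 3 and 4 are versions of known exchange and threshold properties (Fujishige, 1980; Murota, 2003), proved here in the form we need. Fujishige et al. (2017) characterize matroids by a different property, immunity to Braess's paradox.

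## 3 Step 1: Computing the Prediction Interval

### 3.1 An Explicit Formula on Matroids

Let $P$ be the independence polytope of a matroid. Let $G_j$ consist of $0$, $1$ and the observed values of coordinate $j$. Create a node $(j,s)$ for each $s\in G_j$, representing the unknown value $h_j(s)$, and a node $\mathbf 0$ representing zero. Let $\preceq$ be the reflexive and transitive closure of these relations:

- $(j,s)\preceq(j,s')$ if $s<s'$;
- $(b,p_b^k)\preceq(a,p_a^k)$ if $e_a-e_b$ is feasible at $p^k$;
- $\mathbf 0\preceq(a,p_a^k)$ if $e_a$ is feasible at $p^k$;
- $(a,p^k_a)\preceq\mathbf 0$ if $p^k_a>0$.

For a base polytope, use the associated independence polytope and add $(j,1)\preceq\mathbf 0$ for all $j$.

Suppose $\tau\in I$, since otherwise the prediction is zero. For $t\in(0,1)\setminus G_\tau$, let $t^-<t<t^+$ be its neighbors in $G_\tau$. For $j\in I\setminus\{\tau\}$, define
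$$\underline u_j(t)=\max\{s:(j,s)\preceq(\tau,t^-)\},\qquad \overline u_j(t)=\min\{s:(\tau,t^+)\preceq(j,s)\}.$$
The other coordinates of both vectors are zero. Empty maxima and suprema are $0$, and empty minima and infima are $1$. Finally, let
$$\rho(u)=\max\Big\{\sum_jx_j:x\in P,\ x\le u\Big\},\qquad R(u)=\rho(u+e_\tau)-\rho(u).$$
Thus $R(u)$ is the room left for the target once its competitors have claimed $u$.

**Theorem 1 (Interval on matroids).** *On the independence or base polytope of a matroid, the upper and lower endpoints of the prediction interval are*
$$\sup\{t:\ \mathbf 0\not\preceq(\tau,t^-)\text{ and }R(\underline u(t))>t\},\qquad \inf\{t:\ (\tau,t^+)\not\preceq\mathbf 0\text{ or }R(\overline u(t))<t\}.$$
*Given rational data and a rank oracle, both can be computed in polynomial time.*

**Example (Cardinality constraint).** If at most $B$ items may be selected, then $R(u)=\min\{1,(B-\sum_ju_j)_+\}$. The interval is obtained from graph reachability and summation alone.

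### 3.2 Hardness from a Single Long Edge

**Theorem 2 (Hardness).** *Fix $\varepsilon\in(0,1)$ and a $0$–$1$ polytope $P$ with an edge of length at least three through $i$. Given $N$, an s-RAM-representable dataset on $P^N$ and a new environment, it is NP-hard to distinguish whether the prediction interval equals $[0,1]$ or has width at most $\varepsilon$.*

On a matroid, the data compare two marginal costs at a time. A longer edge compares sums of costs, so the data can force at least one of two variants to be expensive. Deciding how many variants can be cheap simultaneously is then an independent set problem.

## 4 Step 2: Counting the Observations Needed

Write $\mathcal D_{-k}$ for the dataset with observation $k$ removed.

**Theorem 3 (Width on matroids).** *On the independence or base polytope of a matroid with $n$ elements, every s-RAM-representable dataset satisfies*
$$\sum_k w_0(I_k\mid\mathcal D_{-k})\le2n.$$
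*Consequently, the expected width after $K$ independent observations is at most $2n/(K+1)$.*

Adding variants to a matroid gives a matroid, so $K_0(N,\varepsilon)\le2nN/\varepsilon$. The next result gives the rate for equality-constrained polytopes. Its interior point assumption can always be met by deleting constant coordinates.

**Theorem 4 (The longest circuit determines the rate).** *Let $P=\{x\in[0,1]^n:Ax=b\}$ be a $0$–$1$ polytope that meets $(0,1)^n$. Let $\sigma\ge2$ be the length of the longest circuit of $A$ through $i$. For $\varepsilon\le c$, $N\ge C\log(1/\varepsilon)$ and every $0<\eta\le c\varepsilon/N$,*
$$c\,(N/\varepsilon)^{\sigma-1}\ \le\ K_\eta(N,\varepsilon)\ \le\ C\,(N/\varepsilon)^{\sigma-1}.$$
*The upper bound also holds for $\eta=0$.*

Both upper bounds come from a volume argument. An observation that the others fail to pin down leaves an empty box in the coordinates of some circuit, and the boxes of different observations have disjoint projections.

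## 5 Step 2′: Counting the Observations Under an Exact Fit

The lower bound in Theorem 4 allows an arbitrarily small tolerance. An exact fit could still be more informative, because even the smallest difference between two observed probabilities orders the corresponding marginal costs. The next result limits how much this can help.

**Theorem 5 (Exact fit).** *Let $P$ be any $0$–$1$ polytope with an edge of length $\ell\ge2$ through $i$.*

*(a) For all $N$ and all $\varepsilon<1/2$, we have $K_0(N,\varepsilon)>N^{\ell-1}/2$.*

*(b) If $\varepsilon\le c$ and $N':=\lfloor N/(C\log(N/\varepsilon))\rfloor\ge1$, then*
$$K_0(N,\varepsilon)\ge c\,\max\big\{N'/\varepsilon,\ \ \varepsilon^{-\min(\ell-1,3)},\ \ (N'/\varepsilon)^{\ell-3}\big\}.$$
*This holds even when every available variant has positive probability in every observation.*

The first term in (b) shows that the matroid bound is tight up to a logarithmic factor. Combining the results gives the characterization.

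**Corollary 6 (Dichotomy).** *Suppose that $\mathcal X$ is downward closed, or that all its members have the same size.*

- *If $\mathcal X$ consists of the independent sets, respectively the bases, of a matroid, then the interval is computable in polynomial time and $K_0(N,\varepsilon)\le2nN/\varepsilon$.*
- *Otherwise, for some element $i$, the interval is NP-hard to approximate, and $K_0(N,\varepsilon)\ge c\max\{N^2,\varepsilon^{-2}\}$ whenever $\varepsilon\le c$ and $N\ge C\log(1/\varepsilon)$.*

## 6 Applications

### 6.1 Longest Path, Shortest Path and Assignment Problems

The circuits of a path polytope are undirected cycles. In the complete acyclic graph on $v\ge3$ nodes, each link lies on one of two internally disjoint source–sink paths that together visit every node. These paths form an edge of the polytope, so $\sigma=\ell=v$. For $v\times v$ assignment with $v\ge2$, an alternating Hamiltonian cycle gives $\sigma=\ell=2v$.

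Theorems 2 and 4 now give the last two rows of Table 1. With an exact fit, the exponent of $N$ at fixed accuracy is unchanged, and the exponent of $1/\varepsilon$ falls by at most two.

Variants are not needed for slow convergence if the graph itself grows.

**Proposition 7 (Exponentially many observations).** *For paths in the complete acyclic graph on $v$ nodes, and for $v\times v$ assignment, with $v$ large, there exist a model, a target and $2^{\Omega(v)}$ environments with the following properties.*

- *In each environment, every available link or pair has positive probability, and the target has probability exactly $1/2$.*
- *Given the exact outcomes in all but any one of the environments, the interval for the remaining one has width at least $1/2$.*

### 6.2 Constrained Subset Selection Problem

Cardinality constraints, quotas on disjoint categories and spanning tree constraints are matroids, so Theorems 1 and 3 apply. The binary knapsack constraint $x_1+x_2+2x_3\le2$ already falls on the other side of Corollary 6, because $(1,1,0)$ and $(0,0,1)$ are adjacent.

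## 7 Conclusion and Future Work

The length of the exchanges in a combinatorial problem governs both the cost of computing an s-RAM prediction interval and the history needed to make it narrow. Our lower bounds are worst cases over models and distributions. They do not conflict with good performance on small random instances, and they do not limit the accuracy of a single fitted model.

Three questions remain. Under an exact fit with $\sigma=\ell\ge5$, we locate the exponent of $1/\varepsilon$ only between $\max\{3,\sigma-3\}$ and $\sigma-1$. We have not treated functions of several probabilities. It would also be useful to know whether independent link failures permit faster rates.

## Appendix A: Deferred Proofs

### A.1 Two General Lemmas

**Lemma 1.** *Suppose a dataset on $m$ distinct environments of $P^N$ has $w_\eta(I_k\mid\mathcal D_{-k})>2\varepsilon$ for every $k$. Then $K_\eta(N,\varepsilon)>m/2$.*

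*Proof.* Draw environments uniformly from these $m$. If $K\le m/2$, the new environment is unseen with probability at least $1/2$. Removing data can only widen the interval, so the expected width exceeds $\varepsilon$. ∎

For the upper bounds, choose for each $k$ a model $h^k$ that fits $\mathcal D_{-k}$ within $\eta$, and put $y^k=x^{h^k}(I_k)$. For a direction $d$ with $d_\tau\ne0$, define the *margins*
$$m_j^k=\operatorname{sgn}(d_j)(y_j^k-p_j^k)-\eta,\qquad j\in\operatorname{supp}d.$$
Say that $d$ *serves* $k$ if all these margins are positive, $-d$ is feasible at $y^k$, and $d$ is feasible at every point of $P_{I_k}$ within $\eta$ of $p^k$.

**Lemma 2.** *For each $d$, we have $\displaystyle\sum_{k\text{ served by }d}\ \prod_{j\in\operatorname{supp}d\setminus\{\tau\}}m_j^k\le1$.*

*Proof.* Let $B_k\subseteq[0,1]^{\operatorname{supp}d}$ be the open box whose $j$th side runs between $p_j^k+\eta\operatorname{sgn}d_j$ and $y_j^k$. The product is the volume of the projection of $B_k$ along coordinate $\tau$. It suffices to show that these projections are disjoint.

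Otherwise there are $k\ne k'$ and points $z\in B_k$, $z'\in B_{k'}$ that agree off $\tau$. By symmetry, assume $d_\tau(z_\tau-z'_\tau)\ge0$. The point $x=x^{h^k}(I_{k'})$ is within $\eta$ of $p^{k'}$, so $d_j(y_j^k-x_j)>0$ throughout $\operatorname{supp}d$. Strict monotonicity and (1) give
$$0\le\langle h^k(x),d\rangle<\langle h^k(y^k),d\rangle\le0,$$
a contradiction. ∎

### A.2 Matroids

We first reduce bases to independent sets. On a base polytope, subtracting a common constant from all marginal costs changes no outcome, so we may require $h_j(1)\le0$ for all $j$. The outcome of such a model on the independence polytope admits no feasible direction $e_j$. It is therefore the outcome on the base polytope. This explains the extra relations in Section 3.1, and it reduces Theorem 3 to independence polytopes.

Let $\mathrm{rk}$ be the rank function and let $x(T)=\sum_{j\in T}x_j$. Call $T$ *tight* at $x$ if $x(T)=\mathrm{rk}(T)$. We use the following facts (Edmonds, 1970).

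- The polytope $P$ is described by $x\ge0$ and the inequalities $x(T)\le\mathrm{rk}(T)$.
- Tight sets are closed under union and intersection.
- We have $\rho(u)=\min_T\{\mathrm{rk}(T)+u(T^c)\}$, and $\rho$ is submodular on vectors. Hence $R$ is continuous and nonincreasing.

**Lemma 3.** *Let $x,y\in P_I$ with $y_\tau>x_\tau$. Then either $e_\tau$ is feasible at $x$ and $-e_\tau$ at $y$, or $\sum_{j\in J}(x_j-y_j)\ge y_\tau-x_\tau$. Here $J$ consists of the $j$ with $x_j>y_j$ for which $e_\tau-e_j$ is feasible at $x$ and $e_j-e_\tau$ at $y$.*

*Proof.* The direction $-e_\tau$ is always feasible at $y$. If $e_\tau$ is infeasible at $x$, let $T$ be the smallest $x$-tight set containing $\tau$. Let $U$ be the largest $y$-tight set avoiding $\tau$. Then
$$y(T\setminus U)\le\mathrm{rk}(T\cup U)-\mathrm{rk}(U)\le\mathrm{rk}(T)-\mathrm{rk}(T\cap U)\le x(T\setminus U).$$
Take $j\in T\setminus U$ with $x_j>y_j$. Every $x$-tight set containing $\tau$ contains $j$, and every $y$-tight set containing $j$ contains $\tau$. Thus $j\in J$. Since $\tau\in T\setminus U$, the claim follows. ∎

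*Proof of Theorem 3.* Take $\eta=0$ and sum Lemma 2 over the $n$ directions $e_\tau$ and $e_\tau-e_j$. By Lemma 3, this gives $\sum_k(y_\tau^k-p_\tau^k)_+\le n$. The opposite directions give $\sum_k(p_\tau^k-y_\tau^k)_+\le n$. Take the supremum over the models $h^k$ in each inequality and add. For $K+1$ independent environments, all leave-one-out widths have the same expectation, which gives the second claim. ∎

**Lemma 4.** *Let $y=x^h(I)$, $\tau\in I$, $t\in(0,1)$ and $\lambda=h_\tau(t)$. Put $u_j=\max\{s:h_j(s)\le\lambda\}$ for $j\in I\setminus\{\tau\}$, and $u_j=0$ otherwise.*

*(i) If $y_\tau>t$, then $\lambda<0$ and $R(u)>t$.*

*(ii) If $y_\tau<t$, then $\lambda>0$ or $R(u)<t$.*

*Proof.* In case (i), $\lambda<h_\tau(y_\tau)\le0$ by (1). We may therefore assume $\lambda\le0$ in both cases. Put $U=u+te_\tau$.

If $y_j<U_j$, then $h_j(y_j)<\lambda\le0$, so $e_j$ is infeasible at $y$. Let $T_j$ be the smallest tight set containing $j$. Every $b\in T_j$ with $y_b>0$ has $h_b(y_b)\le h_j(y_j)<\lambda$ by (1), and hence $y_b\le U_b$. The union $T$ of these sets is tight, with $y\le U$ on $T$ and $y\ge U$ off $T$. The vector $z=\min(y,U)$ therefore has total $Z=\mathrm{rk}(T)+U(T^c)$.

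In case (i), $\tau\notin T$, so $\rho(u)\le Z-t$. Raising $z_\tau$ to $y_\tau$ shows that $\rho(u+e_\tau)\ge Z-t+y_\tau$. Thus $R(u)\ge y_\tau>t$.

In case (ii), $\tau\in T$, so $\rho(u+e_\tau)\le Z$. Setting $z_\tau$ to zero shows that $\rho(u)\ge Z-y_\tau$. Thus $R(u)\le y_\tau<t$. ∎

*Proof of Theorem 1.* A model fits the data if and only if its node values respect $\preceq$. Necessity follows from (1). For sufficiency, suppose $y=x^h(I_k)\ne p^k$. Apply Lemma 3 to a coordinate where they differ. It gives a direction $d$ of the form $\pm e_a$ or $e_a-e_b$, feasible at $p^k$, with $\langle h(p^k),d\rangle<\langle h(y),d\rangle\le0$. This violates one of the relations.

Fix $t\in(0,1)\setminus G_\tau$. In the notation of Lemma 4, every fitting model has $\underline u(t)\le u\le\overline u(t)$. So $y_\tau>t$ implies the condition in the upper formula, and $y_\tau<t$ implies the condition in the lower formula.

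Conversely, suppose the upper condition holds. Start from a fitting model and subtract a large constant from the values of all nodes $\preceq(\tau,t^-)$. This preserves the relations and strict monotonicity. It does not affect $(\tau,t^+)$ or $\mathbf 0$.

Choose $\lambda$ strictly between the lowered values and all the others, so that $\lambda<0$. Interpolate so that $h_\tau(t)=\lambda$. For each other $j$ with both lowered and unlowered nodes, let $h_j$ cross $\lambda$ just after its last lowered node. Then $u$ is arbitrarily close to $\underline u(t)$, so $R(u)>t$. Lemma 4(ii) gives $y_\tau\ge t$.

If the lower condition holds, add a large constant to all nodes $\succeq(\tau,t^+)$, and then shift all values so that $\mathbf 0$ has value zero. Choose $\lambda=h_\tau(t)$ in the gap, and place each crossing just before the first raised node. Then $\lambda>0$ or $R(u)<t$, and Lemma 4(i) gives $y_\tau\le t$. This proves both formulas.

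The vectors $\underline u(t)$ and $\overline u(t)$ are constant between consecutive points of $G_\tau$. Testing a direction for feasibility and evaluating $\rho$ are submodular minimizations, which take polynomial time (Grötschel et al., 1981). ∎

### A.3 Restriction to an Edge, and Hardness

Let $[u,u']$ be an edge of $P$. Put $d=u'-u$, $S=\operatorname{supp}d$ and $Z=\{j:u_j=u'_j=1\}$. An *edge environment* consists of variant $1$ of each $j\in Z$ and at least one variant of each $j\in S$. The *edge outcome* of a model minimizes its cost over the available points with $\bar x=u+qd$, $q\in[0,1]$.

**Lemma 5.** *For every model, there is another whose outcome in each edge environment is the edge outcome of the first.*

*Proof.* Choose $\xi$ with $\langle\xi,u\rangle=\langle\xi,u'\rangle\le\langle\xi,v\rangle-1$ for all other vertices $v$ of $P$. Add $M\xi_j$ to the marginal cost of every variant of $j$. At the edge outcome, derivatives toward vertices of $P^N$ lying over the edge are unchanged. Derivatives toward all other vertices increase by at least $M$. So (1) holds for large $M$. ∎

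For a variant $a$ of $j\in S$, define its *signed cost* $\varphi_a(q)=d_jh_a(u_j+qd_j)$. This can be any continuous, strictly increasing function of $q$. When one variant of each element is available, the derivative of the cost along the edge is the sum of their signed costs.

*Proof of Theorem 2.* Given a graph with vertex set $V$ and an integer $\nu\ge2$, it is NP-hard to distinguish independence number $\alpha\ge2\nu$ from $\alpha\le\varepsilon\nu$ (Zuckerman, 2007). Choose distinct $i,j_1,j_2\in S$, and orient the edge so that $d_{j_1}=1$.

*Construction.* The *ordinary* variants are:

- for $i$, the target $\tau$, and $e^+,e^-$ for each graph edge $e$;
- for $j_1$, each vertex $a\in V$, and two more variants $*$ and $**$;
- for $j_2$, a variant $o$, and $e',e''$ for each graph edge $e$;
- for every other $j\in S$, one neutral variant.

Each $j\in S$ also has variants $\mathrm{lo}_j$ and $\mathrm{hi}_j$. All observations are in edge environments, and they come in three kinds.

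(O1) Element $j$ offers two variants. Every other $j'\in S$ offers $\mathrm{lo}_{j'}$ if $d_{j'}=d_j$, and $\mathrm{hi}_{j'}$ otherwise. The outcome lies over the endpoint with $\bar x_j=1$. We record the split $(1,0)$ for the pairs $(\mathrm{lo}_j,a)$ and $(a,\mathrm{hi}_j)$, for each ordinary variant $a$ of $j$, and for the pair $(*,**)$. We record the split $(1/\nu,1-1/\nu)$ for $(a,**)$, for each $a\in V$.

(O2) Each $j\in S$ offers one of $\mathrm{lo}_j$ and $\mathrm{hi}_j$, in all $2^{|S|}$ ways. We record the edge outcome under marginal costs $t-100$ for every $\mathrm{lo}_j$ and $t+100$ for every $\mathrm{hi}_j$.

(O3) The neutral variants are offered with one of the following triples, where $e=\{a,b\}$ ranges over the graph edges:
$$q=0:\quad(\tau,*,o),\ \ (e^+,a,e'),\ \ (e^-,b,e'');\qquad q=1:\quad(e^-,*,e'),\ \ (e^+,*,e'').$$

The new environment is the edge environment offering $\tau$, all of $V$, $o$ and the neutral variants.

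*Representability and the wide case.* Let $W$ be an independent set that is empty or has size $2\nu$. Put $\beta_a=-2$ for $a\in W$, and $\beta_a=4$ for other vertices. Let $h_a$ interpolate the points $(0,\beta_a)$, $(1/(2\nu),\beta_a+1/2)$, $(1/\nu,6)$ and $(1,7)$. For small $\theta>0$, let $h_*(t)=\theta t$ and $h_{**}(t)=6+\theta(t-1+1/\nu)$. Give $\mathrm{lo}_j$ and $\mathrm{hi}_j$ the costs in (O2). The remaining signed costs have slope $\theta$ and these values at zero:

| $\tau$ | $o$, $e^-$, neutral | $e^+$ | $e'$ | $e''$ |
|---|---|---|---|---|
| $1$ | $0$ | $1/2-\beta_a$ | $-1/4$ | $\beta_a-3/4$ |

Ordinary marginal costs lie in $[-10,10]$, so the edge outcomes match (O1) and (O2). Up to $O(\theta)$, the derivatives at the five outcomes in (O3) are $1$, $1/4$, $\beta_a+\beta_b-3/4>0$, $-1/4$ and $-1/4$. So they match (O3) as well. By Lemma 5, a model fits the data.

In the new environment, $W=\emptyset$ gives $q=0$. A set of size $2\nu$ gives $q=1$, split equally over $W$ at marginal cost $-3/2$. Hence the data are always representable, and the interval is $[0,1]$ when $\alpha\ge2\nu$.

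*Every fitting model stays on the edge.* Let $h$ fit the data, and let $y$ be its new outcome. Let $z_j$ be the least marginal cost at $y$ among the available variants of $j$. By (1), $\bar y$ minimizes $\langle z,\cdot\rangle$ over $P_{S\cup Z}$. If $\bar y$ is off the edge, some vertex $v\notin\{u,u'\}$ has positive weight in a convex decomposition of $\bar y$, and $v$ is also a minimizer.

By (O1), $h_{\mathrm{lo}_j}(1)\le z_j\le h_{\mathrm{hi}_j}(0)$ for $j\in S$. Take the observation in (O2) that offers $\mathrm{lo}_j$ exactly when $v_j=1$. Let $p\in[u,u']$ be its totals and $z'$ its marginal costs under $h$.

- If $v_j>p_j$, then $j\in S$ and $z'_j<h_{\mathrm{lo}_j}(1)\le z_j$.
- If $v_j<p_j$ and $j\in S$, then $z'_j>h_{\mathrm{hi}_j}(0)\ge z_j$.
- If $v_j<p_j$ and $j\in Z$, then $\bar y_j<1=p_j$, so $z'_j>z_j$.

Therefore $\langle z,v-p\rangle>\langle z',v-p\rangle\ge0$, which contradicts the minimality of $v$.

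*The narrow case.* We now have $\bar y=u+qd$. For a graph edge $e=\{a,b\}$, compare the sum of the optimality conditions of its two observations at $q=0$ with the sum for its two observations at $q=1$. Each variant other than $a$, $b$ and $*$ appears equally often in both sums, and signed costs strictly increase. Hence
$$h_a(0)+h_b(0)>2h_*(1).\tag{2}$$

Suppose $y_a>0$ for some $a\in V$. Let $\Psi$ be the sum of the signed costs of $\tau$, $o$ and the neutral variants. Optimality of $y$ and the first triple in (O3) give
$$h_a(y_a)+\Psi(q)\le0\le h_*(0)+\Psi(0).$$
So $h_a(y_a)<h_*(0)$. By (2), the vertices with $y_a>0$ form an independent set. Also, (O1) gives $h_*(1)\le h_{**}(0)<h_a(1/\nu)$, so each $y_a<1/\nu$. Thus $q=\sum_{a\in V}y_a\le\alpha/\nu$. Since $y_\tau=u_i+qd_i$, the width is at most $\varepsilon$ when $\alpha\le\varepsilon\nu$. ∎

### A.4 The Sharp Rate

*Proof of Theorem 4, upper bound.* Normalize circuits so that $\|d\|_\infty=1$. There are then finitely many. Every $\Delta\in\ker A$ is a nonnegative combination of at most $n$ circuits whose signs agree with $\Delta$ on their supports (Rockafellar, 1969). Take the term contributing most to coordinate $i$. This gives a constant $\gamma\in(0,1]$ such that, whenever $\Delta_i\neq0$, some sign-agreeing circuit through $i$ has $|\Delta_j|\ge\gamma|\Delta_i|$ throughout its support.

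Consider $K+1$ observations, put $w_k=w_\eta(I_k\mid\mathcal D_{-k})$, and assume $N\eta\le\gamma\varepsilon/24$. For each $k$ with $w_k>\varepsilon/2$, choose $h^k$ so that $\Delta=y^k-p^k$ has $\delta:=|\Delta_\tau|\ge w_k/3$. Then $N\eta\le\gamma\delta/4$. Put $s=\operatorname{sgn}\Delta_\tau$.

*Case 1: $s\bar\Delta_i<\delta/2$.* The other variants of $i$ move against the target by at least $\delta/2$ in total. Each direction $s(e_\tau-e_{ia})$ with positive margins serves $k$. Their products in Lemma 2 sum to at least $\delta/2-N\eta\ge\delta/4$.

*Case 2: $s\bar\Delta_i\ge\delta/2$.* Choose a sign-agreeing circuit $d$ through $i$ with $|\bar\Delta_j|\ge\gamma\delta/2$ on its support. Lift it to $P^N$ by placing $d_i$ on $\tau$ and each other $d_j$ on one variant of $j$.

Every lift with positive margins serves $k$. Indeed, the margins ensure availability and nonnegativity, and the constraints $\bar x_j\le1$ are slack where needed because $|\bar\Delta_j|>N\eta$. The products of these lifts sum to
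$$\prod_{j\in\operatorname{supp}d\setminus\{i\}}\ \sum_a\big(\operatorname{sgn}(d_j)\Delta_{ja}-\eta\big)_+\ \ge\ (\gamma\delta/4)^{\sigma-1}.$$

The two cases use at most $CN^{\sigma-1}$ directions in total. Summing Lemma 2 over them gives $\sum_{k:\,w_k>\varepsilon/2}w_k^{\sigma-1}\le CN^{\sigma-1}$. Exchangeability and Jensen's inequality then bound the expected width by $\varepsilon/2+CN(K+1)^{-1/(\sigma-1)}$. ∎

The remaining lower bounds index environments by profiles. Given a set $S\ni i$, a *profile* $\pi$ assigns to each $j\in S$ a *symbol* $(a_j,r_j)$. The symbol consists of a *label* $a_j\in[N']$ and a *level* $r_j\in\{-L,\dots,L\}$. We require $a_i=1$ and $\sum_jr_j=0$. There are at least $(N'L/|S|)^{|S|-1}$ profiles.

Each label corresponds to a *main* variant, and the target is the main variant of $i$ with label $1$. Additional *filler* variants absorb prescribed amounts of probability, which lets the environment control the probability of the main variant.

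*Proof of Theorem 4, lower bound.* We first allow *pinned models*. These fix some variants at prescribed values whenever they are available, and give the others continuous, strictly convex costs that may have kinks.

Replace each pin by a penalty $M(t-\text{pin})^2$, and approximate the other costs uniformly by smooth, strictly convex functions. By compactness and uniqueness of the minimizer, the outcomes converge to those of the pinned model whenever the pins are feasible. On finitely many environments, a pinned model can therefore be reproduced within $\eta/2$ by an s-RAM.

Let $d$ be a circuit of length $\sigma$ through $i$, with support $S$ and $\|d\|_\infty=1$. Fix $x^\circ\in P\cap[\theta,1-\theta]^n$ with $\theta>0$. Choose $\omega=2^{-B}$ with $8\varepsilon\le|d_i|\omega<16\varepsilon$. Put $L=\lfloor\theta/(4\omega)\rfloor$ and $N'=N-B\ge N/2$.

Each $j\notin S$ offers one variant, pinned at $x_j^\circ$. Each $j\in S$ has $B$ fillers, pinned at $\omega,2\omega,\dots,2^{B-1}\omega$. The environment of a profile offers main variant $a_j$ and fillers of total $(L-\operatorname{sgn}(d_j)r_j)\omega$.

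Since $d$ is a circuit, the feasible totals have the form $x^\circ+\xi\omega d$, and all $|\xi|\le1$ are feasible. The main variant of $j$ then has probability
$$x_j^\circ-L\omega+\operatorname{sgn}(d_j)\,\omega s,\qquad s=r_j+|d_j|\xi.$$
Write the cost of main variant $(j,a)$ as a function of $s$, with strictly increasing derivative $\psi_{ja}(s)/|d_j|$. The derivative of the total cost in $\xi$ is $\sum_j\psi_{ja_j}(r_j+|d_j|\xi)$.

For the true model take $\psi_{ja}(s)=s$. Every profile then has outcome $\xi=0$.

Now fix a profile $\kappa$. In the alternative model, let each $\psi_{ja}$ jump from $r-1/3$ to $r+1/3$ at each integer $r$, except at the symbols of $\kappa$. At those symbols, let it jump from $r-1/3$ to $r-1/(3\sigma)$, and let $\psi_{ja}(r+|d_j|/2)=r$.

For $\pi\ne\kappa$, the left derivative at $\xi=0$ is $-\sigma/3$. The right derivative is at least $1/3-(\sigma-1)/(3\sigma)>0$. So the outcome is still $\xi=0$. For $\kappa$, the outcome is $\xi=1/2$, which moves the target by $|d_i|\omega/2\ge4\varepsilon$.

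After approximating all these models within $\eta/2$, every leave-one-out width is at least $4\varepsilon-\eta>2\varepsilon$. Lemma 1 completes the proof. ∎

### A.5 Exact Fit

We return to the edge notation of Section A.3, with $|S|=\ell$. By Lemma 5, it suffices to construct edge outcomes.

*Proof of Theorem 5(a).* This adapts the familiar fact that a halfspace can isolate any vertex of a cube. Use the $N^{\ell-1}$ edge environments that offer $\tau$ and one variant of each other element of $S$. Signed costs $1+q$ give the outcome $q=0$ in all of them.

Fix one environment. Give its variants signed cost $q-1$, and give all other variants $q+\ell$. Its outcome becomes $q=1$, while every other outcome remains $q=0$. Apply Lemma 1. ∎

Call a function on a set of profiles *additive* if it is a sum, over $j\in S$, of functions of the $j$th symbol.

**Lemma 6.** *Let $\Lambda$ be a set of $m$ profiles, and let $\Phi:\Lambda\to\mathbb R^J$ be injective, with $1\le J\le\ell/2$. Suppose that each coordinate of $\Phi$ is additive, and so is $\|\Phi\|_2^2$. Then there is a representable dataset on $m$ environments in which all available variants have positive probability and every leave-one-out width is at least $1/(24(L+1))$. It uses $O(N'\log(2m(L+1)))$ variants per element.*

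*Proof.* A generic rotation makes every coordinate $\Phi_b$ injective and preserves the hypotheses. Choose $J$ disjoint pairs $(j_b,j_b')$ in $S$.

In environment $\pi$, all available variants of $j$ will have the same marginal cost $d_jz_j(\pi)$. A point over the edge with these marginal costs is the edge outcome if $\sum_jz_j(\pi)=0$. We specify the values $z_j$ first. We then choose probabilities ordered in the same way as the marginal costs, including ties, so that interpolation gives a model.

*True costs.* For large $M$, put $z_j(\pi)=Mr_j+\zeta_j(\pi)$. Here $\zeta_{j_b}=\Phi_b$, $\zeta_{j_b'}=-\Phi_b$, and $\zeta_j=0$ for unpaired $j$. These values sum to zero.

*Alternative costs.* Fix $\kappa\in\Lambda$ and put $Y_b=\Phi_b(\pi)-\Phi_b(\kappa)$. Choose $\beta>0$ smaller than every $Y_b^2$ with $\pi\ne\kappa$. By hypothesis, we can write
$$\sum_b(Y_b^2-\beta)=\sum_jv_j(a_j,r_j).$$
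Put $z_j^\kappa(\pi)=Mr_j+v_j(a_j,r_j)+\zeta_j^\kappa(\pi)$. For $\pi\neq\kappa$, set
$$\zeta^\kappa_{j_b}=\beta'Y_b-(Y_b^2-\beta)\mathbf 1[Y_b<0],\qquad \zeta^\kappa_{j_b'}=-\beta'Y_b-(Y_b^2-\beta)\mathbf 1[Y_b>0],$$
and $\zeta^\kappa_j=0$ for unpaired $j$. At $\kappa$, set $\zeta_j^\kappa(\kappa)=J\beta/\ell$ for every $j$. Then $\sum_jz_j^\kappa(\pi)=0$ for all $\pi$, including $\kappa$.

Off $\kappa$, the value $\zeta^\kappa_{j_b}$ strictly increases with $Y_b$, and $\zeta^\kappa_{j'_b}$ strictly decreases. Take $\beta'>0$ so small that $\beta'|Y_b|<J\beta/\ell$ always, and take $M$ large. Among profiles with a common label at $j$, we then have:

1. Off $\kappa$, the functions $z_j^\kappa$ and $z_j$ induce the same order, including ties.
2. If the label is that of $\kappa$, then $z_j^\kappa(\kappa)$ exceeds all other values at levels up to $r_j(\kappa)$. It is below all values at higher levels.

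*True probabilities.* Put $\omega=1/(8(L+1))$. Let $\varrho_j(\pi)\in[m]$ be the rank of $z_j(\pi)$ among the distinct values of $z_j$. The rank determines the level. Give each label its own fillers, whose weights are powers of two times $\omega/(4m)$.

Environment $\pi$ offers main variant $a_j$ and a set of its fillers of total weight
$$\tfrac14-d_j\omega\Big(r_j+\frac{\varrho_j(\pi)}{4m}\Big)\in\big(\tfrac18,\tfrac38\big).$$
This is an integer multiple of $\omega/(4m)$, so binary expansion supplies the set. For small $\theta>0$, each offered filler receives its weight plus $d_j\theta\varrho_j(\pi)$. The main variant receives the remainder of the total $1/2$, so that $q=1/2$.

For every variant, $d_j$ times its probability is a strictly increasing function of the rank. So the true costs interpolate to a model that generates these data. By property 1, the alternative costs are compatible with all observations other than $\kappa$.

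*Alternative probabilities at $\kappa$.* Take $q=1/2+\omega/2$. Give each offered filler its weight plus $d_j\theta\varrho'$, where $\varrho'$ exceeds the largest rank at level $r_j(\kappa)$ by $1/2$. For the main variant, $d_j$ times its probability is then
$$\frac{d_j}4+\omega\Big(r_j(\kappa)+\frac{\varrho_j(\kappa)}{4m}+\frac12\Big)+O(\theta).$$
Each of these signed probabilities lies above those observed at levels up to $r_j(\kappa)$, and below those observed at higher levels. This matches property 2, so the alternative costs interpolate to a model. It fits all other observations exactly and moves the target by $\omega/2-O(\theta)\ge\omega/3$. ∎

*Proof of Theorem 5(b).* Take $L=\lfloor1/(72\varepsilon)\rfloor-1$, so that Lemma 6 gives widths of at least $3\varepsilon$. Since $m\le(N(2L+1))^\ell$, the stated $N'$ leaves enough variants for the fillers. By Lemma 1, it remains to exhibit large sets $\Lambda$. Number the elements of $S$ from $1$ to $\ell$, with $i$ last. Unmentioned labels are $1$ and unmentioned levels are $0$.

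*First term.* Let the first symbol vary freely, and put $r_i=-r_1$. Every function of the profile is then additive, so any injective real-valued $\Phi$ works. Here $m\ge N'L$.

*Second term.* The case $\ell=2$ follows from the first term. Put $T=2L+1$. If $\ell=3$, vary all three levels and let $\Phi=Tr_1+r_2$. Its square is additive because $2r_1r_2=r_3^2-r_1^2-r_2^2$. Here $m\ge cL^2$.

If $\ell\ge4$, vary four levels and let $\Phi=(Tr_1+r_2,\ Tr_3-r_4)$. Its squared norm is additive because $2(r_1r_2-r_3r_4)=r_3^2+r_4^2-r_1^2-r_2^2$. Here $m\ge cL^3$.

*Third term.* We may assume $\ell\ge4$. Encode the $j$th symbol as an integer $s_j\in[0,T)$, where now $T=N'(2L+1)$. Put $J=\lfloor\ell/2\rfloor$ and $\Phi_b=Ts_{2b-1}+s_{2b}$. This map is injective, since the symbol of $i$ is determined by the others.

The only nonadditive part of $\|\Phi\|_2^2$ is a multiple of $\sum_bs_{2b-1}s_{2b}$, which takes at most $JT^2$ values. Following the pigeonhole idea of Behrend (1946), restrict to the profiles with its most common value. Then $\|\Phi\|_2^2$ is additive, and $m\ge c(N'L)^{\ell-3}$. ∎

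*Proof of Corollary 6.* The matroid case is Theorems 1 and 3. By Theorems 2 and 5, it remains to show that $\mathcal X$ comes from a matroid if all edges of $P$ have length at most two.

For members of equal size, Gelfand et al. (1987) prove that $\mathcal X$ is a family of matroid bases exactly when every edge is parallel to some $e_a-e_b$.

If $\mathcal X$ is downward closed, no edge has direction $e_a+e_b$, since its midpoint would also be the midpoint of two other members. So the only edges that increase cardinality add a single element. A maximal member inside any set $I$ therefore has no improving edge in $P_I$, and hence has maximum cardinality there. This is the matroid axiom. ∎

*Proof of Proposition 7.* Apply the construction of Lemma 6 to a segment $[u,u']$, with $L=0$. Index the profiles by $k\in\{0,\dots,2^\mu-1\}$ and let $\Phi(k)=k$. Use these elements:

- one pair of elements with a single label and $d_j=1$;
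- $3\mu$ unpaired elements whose labels encode the binary digits of $k$ and $k^2$;
- an unpaired target with $d_i=1$;
- enough unpaired single-label elements to make the two signs of $d$ equally frequent.

Both $\Phi$ and $\Phi^2$ are additive. Unpaired elements need no fillers, since their main variants can receive $1/2$ in every observation. So there are $O(\mu)$ variants in total.

There are no higher levels, so the last step of Lemma 6 works for every $q\in[1/2+\omega/2,1)$. Each leave-one-out interval therefore contains $[1/2,1]$.

For paths, place the elements with $d_j=1$ in series along one source–sink route, and the others along a second route. Represent each variant by two links in series through a new node, and give each link half its marginal cost.

For assignment, place the elements around an even cycle with alternating signs. Represent each variant by a path of three pairs through two new nodes, with the middle pair always available. A variant with probability $t$ gives these pairs probabilities $t$, $1-t$ and $t$. If its marginal cost is $h$, give the outer pairs marginal cost $h/3$ and the middle pair $s\mapsto-h(1-s)/3$.

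Both representations preserve outcomes and use $O(\mu)$ nodes. Padding with unused nodes or forced pairs gives the claim for all large $v$. ∎
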